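\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ug}{\underline{g}}
\newcommand{\og}{\overline{g}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\po}{\boldsymbol{\omega}}

\begin{document}
\title{Exponential lower bounds for systems of variational inequalities with interconnected bilateral obstacles of non-local type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the min-max and max-min systems of a zero-sum switching game in which two players, with $m_1$ and $m_2$ modes, control the intensity of a Poisson process. The data are constant and the switching costs have no free loop. If one player has a single mode, each switching region has at most two connected components. If both have at least two modes and one has at least $39$, the largest possible number of components lies between $2^{m_1m_2/300-2}$ and $72^{m_1m_2}+1$. For integer data written in binary, deciding the sign of the solution at a point is EXPTIME-complete, and it is PSPACE-complete under the promise that the absolute value is at least $1$. Both hardness results hold when the minimizer has only two modes.
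\end{abstract}

\section{Introduction}
Zero-sum switching games lead to systems in which each unknown lies between two obstacles built from the other unknowns. For Brownian noise, these systems were solved in the viscosity sense by Djehiche, Hamad\`ene and Morlais \cite{dhm}, and their relation to the game is examined in \cite{dhmz,hmm,hm}. Hamad\`ene and Zhao \cite{hz} proved existence, uniqueness and continuity for jump-diffusions, and suggested sharper results and numerics as the next tasks.

More is known when the problem is essentially one-sided. With decoupled payoffs the game splits into two control problems \cite{dhmz}. For discretized systems with one family of obstacles, Reisinger and Zhang \cite{rz} recover the switching regions exactly by penalization, and they name bilateral obstacles as a natural extension. Our purpose is to determine how far the theorem of \cite{hz} can be completed by a description, or an efficient computation, of the solution. We work with the following particular case: for $(i,j)\in A^1\times A^2$ and $(t,x)\in[0,T]\times\R$,
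\begin{equation}\label{sys}
\left\{\begin{array}{l}
\min\Big\{v^{ij}-L^{ij}[v];\ \max\big\{v^{ij}-U^{ij}[v];\ -\partial_tv^{ij}-\lambda^{ij}\big(v^{ij}(t,x+1)-v^{ij}(t,x)\big)\big\}\Big\}=0,\\[4pt]
v^{ij}(T,x)=x+h^{ij},
\end{array}\right.
\end{equation}
where
$$L^{ij}[v]=\max_{k\ne i}(v^{kj}-\ug_{ik}),\qquad U^{ij}[v]=\min_{l\neq j}(v^{il}+\og_{jl}).$$
The intensities $\lambda^{ij}\geq1$, the terminal payoffs $h^{ij}$ and the switching costs $\ug_{ik},\og_{jl}\ge0$ are constants, subject to the non-free loop and consistency conditions of \cite{hz}. The maximizer has $m_1=|A^1|$ modes and the minimizer has $m_2=|A^2|$. Their \emph{switching regions} are the sets $\{v^{ij}=L^{ij}[v]\}$ and $\{v^{ij}=U^{ij}[v]\}$ respectively.

When $m_2=1$, the solution has a closed form, computable in polynomial time, and each switching region has at most two components. We show that a second mode for the opponent destroys this picture.

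\medskip
\noindent(a) If $\min(m_1,m_2)\ge2$ and $\max(m_1,m_2)\geq39$, a switching region can have $2^{m_1m_2/300-2}$ components or more, with $T=1$ and all intensities and costs in $[1,2]$ (Theorem \ref{lower}). It never has more than $72^{m_1m_2}+1$ (Theorem \ref{upper}). Thus the exponent is exactly of order $m_1m_2$.

\smallskip
\noindent(b) For integer data written in binary, deciding whether $v^{ij}(0,0)>0$ is EXPTIME-complete, already for $m_2=2$. Hence no polynomial-time algorithm exists, and this conclusion rests on no conjecture. Separating $v^{ij}(0,0)\ge1$ from $v^{ij}(0,0)\le-1$ is PSPACE-complete, again already for $m_2=2$ (Theorem \ref{hard}).

\medskip
The same statements hold for the max-min system, and for every jump-diffusion of \cite{hz} with constant running and terminal payoffs. The binary encoding matters in (b): we do not exclude approximation schemes whose cost is polynomial in the magnitude of the data and in the inverse of the tolerance.

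To our knowledge, no bounds of this kind were available for these systems. The closest results concern one-clock priced timed games, which are played on a graph. For the simple games of that class with $n$ states, Hansen, Ibsen-Jensen and Miltersen \cite{him} bound the number of break points of the value by $12^n$. Our upper bound adapts their method to unknowns with two obstacles. Fearnley, Ibsen-Jensen and Savani \cite{fis} obtain exponentially many break points, and PSPACE-hardness, by repeatedly doubling the frequency of a wave. We borrow this idea. Their construction, however, has a cost tailored to each level of the graph, and both players choose between destinations. In \eqref{sys} one cost serves all the modes of the opponent, and for $m_2=2$ the minimizer chooses only when to move. The main new tool is a frequency doubler which needs neither tailored costs nor a choice of destination by the minimizer (Lemma \ref{doubler}). It lets us reuse the same modes of one player against many modes of the other, which gives the product $m_1m_2$. For (b) we add registers which compute averages, maxima and minima under the same restriction on the minimizer. The hardness of iterating such operations is known in a closely related form, from Balaji et al.\ \cite{bal}.

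Section 2 contains the assumptions, the reduction of \eqref{sys} to a problem in the time variable, and the one-player case. In Section 3 we construct the solution and prove the upper bound. Section 4 is devoted to the matching lower bound, and Section 5 to complexity. The encoding of Turing machines used there is given in the Appendix.

\section{Preliminaries}
Let $\Gamma=A^1\times A^2$ and $N=m_1m_2$. We set $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. A vector $z\in\R^\Gamma$ is \emph{admissible} if $L^{ij}[z]\le z^{ij}\le U^{ij}[z]$ for all $(i,j)$. A \emph{loop} is a cyclic sequence of at least two distinct elements of $\Gamma$ in which each step changes one coordinate. A step $(i,j)\to(k,j)$ is charged $-\ug_{ik}$, and a step $(i,j)\to(i,l)$ is charged $\og_{jl}$. The data of \eqref{sys} are always required to satisfy:

\medskip
\noindent\underline{\bf(H1)} (non-free loop property): the total charge of every loop is non-zero.

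\smallskip
\noindent\underline{\bf(H2)} (consistency): the vector $h$ is admissible.

\medskip
System \eqref{sys} is the system of \cite{hz} in dimension one, with
$$b=1,\quad\sigma=0,\quad n=\delta_1,\quad\beta(x,e)=1\wedge|e|,\quad\gamma^{ij}(x,e)=(\lambda^{ij}-1)(1\wedge|e|),\quad g^{ij}(t,x,\vec y,z,q)=q.$$
Assumptions (A0)--(A2) of that paper hold, and (A3), (A4) become (H1), (H2). The max-min system is obtained by replacing $\min\{v-L;\max\{v-U;\cdot\}\}$ with $\max\{v-U;\min\{v-L;\cdot\}\}$.

\begin{defi}
A continuous $v$ is a viscosity subsolution (resp.\ supersolution) if, for each $(i,j)$, we have $v^{ij}(T,x)\le x+h^{ij}$ (resp.\ $\ge$) and the following holds. Whenever $\phi\in{\cal C}^{1,2}$ and $v^{ij}-\phi$ has a global maximum (resp.\ minimum) equal to $0$ at $(t,x)\in(0,T)\times\R$, the left-hand side of the equation, with $\phi$ in place of $v^{ij}$ in its third term, is $\le0$ (resp.\ $\ge0$) at $(t,x)$. A solution is both.
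\end{defi}

\begin{thm}[\cite{hz}, Theorems 3.1, 4.1, 4.2]\label{HZ}
Under (H1)--(H2), each of the min-max and max-min systems has a unique continuous viscosity solution of polynomial growth. In this class, every subsolution of \eqref{sys} lies below every supersolution.
\end{thm}

By a \emph{path} we mean a continuous piecewise affine function with finitely many pieces on each compact interval. Its variable $\tau$ stands for the time to maturity.

\begin{defi}
A family of paths $V=(V^{ij})$ is a \emph{profile} with rates $(\lambda^{ij})\in\R^\Gamma$ if $V(\tau)$ is admissible for all $\tau$ and, for all $(i,j)$,
$$\dot V^{ij}\le\lambda^{ij}\ \text{ a.e.\ on }\{V^{ij}>L^{ij}[V]\},\qquad \dot V^{ij}\ge\lambda^{ij}\ \text{ a.e.\ on }\{V^{ij}<U^{ij}[V]\}.$$
\end{defi}

\begin{lem}\label{visc}
Assume (H1). If $V$ is a profile on $[0,T]$ with rates $\lambda^{ij}\ge1$ and $V(0)=h$, then $v^{ij}(t,x)=x+V^{ij}(T-t)$ is the solution of both the min-max and the max-min system.
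\end{lem}
\begin{proof}
We have $L^{ij}[v]\le v^{ij}\le U^{ij}[v]$. Let $\phi\ge v^{ij}$ touch $v^{ij}$ at $(t,x)$. If $v^{ij}=L^{ij}[v]$ there, both subsolution inequalities hold. Otherwise $\dot V^{ij}\le\lambda^{ij}$ a.e.\ near $T-t$, so $-\partial_t\phi(t,x)\le\lambda^{ij}$. Since $\phi(t,x+1)-\phi(t,x)\ge1$, the third term is non-positive, and both inequalities hold again. The supersolution property is symmetric, and Theorem \ref{HZ} gives uniqueness.
\end{proof}

\begin{rem}\label{inv}
(i) Profiles remain profiles under increasing affine changes of time, multiplication by a positive constant, and addition of the same affine function to all components. The rates change accordingly. The costs are affected only by the multiplication, which preserves (H1). In particular, we may work with rates of any sign and make them $\ge1$ at the end.

\noindent(ii) Take any $b,\sigma,\beta,n$ allowed in \cite{hz}, with constant running payoffs $g^{ij}\equiv\lambda^{ij}$ and constant terminal payoffs $h^{ij}$. The solution is then $V^{ij}(T-t)$. The proof is the same, because the generator is non-negative at a global minimum of $\phi(t,\cdot)$. All our results therefore apply to these systems too.
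\end{rem}

\begin{propo}
Let $m_2=1$, and let $g^*_{ik}$ be the least total cost of a sequence of switches from $i$ to $k$, with $g^*_{ii}=0$. Then the profile starting from $h$ is
$$V^i(\tau)=\max_{k\in A^1}\,(h^k-g^*_{ik}+\lambda^k\tau),$$
and each switching region has at most two connected components.
\end{propo}
\begin{proof}
By (H2), $V(0)=h$. Considering the first switch of a cheapest sequence gives $V^i=\max\{h^i+\lambda^i\tau,L^i[V]\}$. Thus $V$ is admissible and $\dot V^i=\lambda^i$ on $\{V^i>L^i[V]\}$. Moreover $V^i$ is convex and lies above $h^i+\lambda^i\tau$ with equality at $0$, so $\dot V^i\ge\lambda^i$. Finally $\{V^i>L^i[V]\}=\{L^i[V]<h^i+\lambda^i\tau\}$ is an interval, since $L^i[V]$ is convex.
\end{proof}

\section{Construction of the solution and the upper bound}
In this section we write $p,q$ for elements of $\Gamma$. Given an admissible $z$, draw a \emph{lower arc} $(i,j)\to(k,j)$, $k\neq i$, when $z^{ij}=z^{kj}-\ug_{ik}$. Draw an \emph{upper arc} $(i,j)\to(i,l)$, $l\ne j$, when $z^{ij}=z^{il}+\og_{jl}$. The resulting graph $G=G(z)$ is acyclic by (H1), because the charges along a cycle would sum to zero. Let $G^-(p)$ and $G^+(p)$ be the sets of ends of the lower and upper arcs leaving $p$. We define $d=d(z)$ recursively by
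\begin{equation}\label{dir}
d^p=\max\Big\{\max_{q\in G^-(p)}d^q;\ \min\big\{\lambda^p;\min_{q\in G^+(p)}d^q\big\}\Big\}.
\end{equation}
Each $d^p$ is one of the rates. Let $s(z)$ be the supremum of the $\tau\geq0$ for which $z+\tau d$ is admissible.

\begin{lem}\label{step}
We have $s(z)>0$, and $\tau\mapsto z+\tau d$ is a profile up to time $s(z)$.
\end{lem}
\begin{proof}
Clearly $d^p\ge d^q$ for $q\in G^-(p)$. We show that $d^p\le d^{q'}$ for $q'\in G^+(p)$, assuming this at the successors of $p$. By \eqref{dir} it suffices to prove $d^q\le d^{q'}$ for $q\in G^-(p)$. Write $p=(i,j)$, $q=(k,j)$, $q'=(i,l)$. Admissibility gives
$$z^{ij}+\ug_{ik}-\og_{jl}=z^{kj}-\og_{jl}\le z^{kl}\le z^{il}+\ug_{ik}=z^{ij}+\ug_{ik}-\og_{jl}.$$
Hence $(k,l)\in G^+(q)\cap G^-(q')$, and $d^q\le d^{kl}\le d^{q'}$. No active constraint is therefore violated in the direction $d$, so $s(z)>0$.

Let $0<\tau<s(z)$. If the component $p$ of $z+\tau d$ is above its lower obstacle, then $d^p>d^q$ for all $q\in G^-(p)$, and \eqref{dir} gives $d^p\le\lambda^p$. If it is below its upper obstacle, then $d^p<d^q$ for all $q\in G^+(p)$, and \eqref{dir} gives $d^p\geq\lambda^p$.
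\end{proof}

The number of such steps is controlled by a potential, in the manner of \cite{him}.

\begin{lem}\label{pot}
There is a map $\Psi$ from the admissible vectors to a totally ordered set with at most $72^N$ elements, with the following property. If $s(z)<\infty$ and $z'$ is admissible with $G(z')\supset G(z+s(z)d(z))$, then $\Psi(z')>\Psi(z)$.
\end{lem}
\begin{proof}
{\bf Step 1}: Definition. Let $n_p\in\{1,\dots,N\}$ be the rank of $\lambda^p$ among the distinct rates, in increasing order, and let $\epsilon=1/(2N+1)$. To each $p$ attach a max-node $p$ and a min-node $\hat p$. For an acyclic graph $G$ of lower and upper arcs, set
$$\varphi_G(\hat p)=\epsilon+\min\big\{n_p;\min_{q\in G^+(p)}\varphi_G(q)\big\},\qquad \varphi_G(p)=\epsilon+\max\big\{\varphi_G(\hat p);\max_{q\in G^-(p)}\varphi_G(q)\big\}.$$
Every value has the form $n+\ell\epsilon$ with $n$ a rank and $1\le\ell\le2N$. If it occurs with $\ell\ge2$, then $n+(\ell-1)\epsilon$ also occurs. For $G=G(z)$, the integer part of $\varphi_G(p)$ is the rank of $d^p(z)$.

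Let $\psi_G(\mu)$ be the number of min-nodes of value $\mu$ minus the number of max-nodes of value $\mu$. We compare two such functions at the least $\mu$ where they differ, and put $\Psi(z)=\psi_{G(z)}$.

To count these functions, list the $2N$ nodes by increasing value. Each value equals the previous one, exceeds it by $\epsilon$, or equals $n+\epsilon$ for the next integer part $n$ which occurs. So $\psi_G$ is determined by the set of integer parts and, at each position, by one of these three cases and the type of the node. This leaves at most $2^N6^{2N}=72^N$ possibilities.

\smallskip
\noindent{\bf Step 2}: If $H\subset G$ are acyclic and $\varphi_H\ne\varphi_G$, then $\psi_H<\psi_G$. Let $\mu$ be the least value taken by $\varphi_H$ or $\varphi_G$ on the nodes where they differ. Suppose that a max-node $\nu$ has $\varphi_G(\nu)=\mu<\varphi_H(\nu)$. Its optimal successor $\nu'$ in $H$ then satisfies $\varphi_G(\nu')\le\mu-\epsilon<\varphi_H(\nu')$, contrary to the choice of $\mu$. Suppose that a min-node $\nu$ has $\varphi_H(\nu)=\mu<\varphi_G(\nu)$. Its optimal option in $H$ has value $\mu-\epsilon$, hence the same value in $G$, and so $\varphi_G(\nu)\le\mu$, a contradiction. Thus, in passing from $H$ to $G$, only max-nodes leave the value $\mu$ and only min-nodes reach it. At least one node does so, and nothing changes below $\mu$.

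\smallskip
\noindent{\bf Step 3}: Conclusion. Let $G=G(z)$, $d=d(z)$, and let $H$ consist of the arcs $p\to q$ of $G$ with $d^p=d^q$. A discarded lower arc has $d^q<d^p$, and a discarded upper arc has $d^q>d^p$. Comparing integer parts shows that neither is optimal in the recursion, so $\varphi_H=\varphi_G$. The graph $G(z')$ contains $H$. It also contains an arc whose constraint is violated in the direction $d$, since $s(z)$ is maximal. By Lemma \ref{step}, $d(z')\neq d$. Hence $\varphi_{G(z')}\ne\varphi_H$, and Step 2 applies.
\end{proof}

\begin{thm}\label{upper}
Under (H1)--(H2), the solution of \eqref{sys} is $x+V^{ij}(T-t)$, where $V$ is a profile with at most $72^{m_1m_2}$ affine pieces. Each switching region has at most $72^{m_1m_2}+1$ connected components.
\end{thm}
\begin{proof}
Start from $h$ and concatenate the segments of Lemma \ref{step}. By Lemma \ref{pot} there are at most $72^N$ of them, so the last one is infinite. Lemma \ref{visc} identifies the solution. In the interior of each segment the graph $G(V(\tau))$ is constant. A switching region is therefore the product of $\R$ with a union of some of the corresponding time intervals and some of their endpoints.
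\end{proof}

\section{Networks and the lower bound}
For paths $u,y,f$ and a real number $r$, we write
$$\begin{array}{lll}
u\succeq_rf&\text{if}& u\ge f,\quad \dot u\ge r\text{ a.e.},\quad \dot u=r\text{ a.e.\ on }\{u>f\};\\[2pt]
y\preceq_rf&\text{if}& y\le f,\quad \dot y\le r\text{ a.e.},\quad \dot y=r\text{ a.e.\ on }\{y<f\}.
\end{array}$$
We allow $f\equiv-\infty$ in the first relation and $f\equiv+\infty$ in the second. Note that $f\succeq_rf$ if $r$ is below all the slopes of $f$, and $f\preceq_rf$ if $r$ is above them. Given $y(\tau_0)\le f(\tau_0)$, Skorokhod's formula
\begin{equation}\label{sko}
y(\tau)=\min\Big\{y(\tau_0)+r(\tau-\tau_0);\ \min_{\tau_0\le\tau'\le\tau}\big[f(\tau')+r(\tau-\tau')\big]\Big\}
\end{equation}
defines a path with $y\preceq_rf$, since $y(\tau)-r\tau$ is a running minimum.

The first lemma turns such relations into a profile. It places the pairs of modes on three widely separated levels, so that only the chosen constraints can be active.

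\begin{lem}\label{embed}
Let $E^1$ and $E^2$ be sets of arcs between distinct elements of $A^1$ and $A^2$ respectively. Let $B\ge1$, and let each $(i,k)\in E^1$ carry a weight $w_{ik}\in(0,B]$. Suppose we are given levels $\ell^{ij}\in\{0,\frac12,1\}$, rates $r^{ij}$ and paths $W^{ij}$ with $|W^{ij}|\le B$, such that
$$\begin{array}{ll}
W^{ij}\succeq_{r^{ij}}\max\{W^{kj}-w_{ik}:(i,k)\in E^1,\ \ell^{kj}=1\}&\text{if }\ell^{ij}=0,\\[2pt]
W^{ij}\preceq_{r^{ij}}\min\{W^{il}:(j,l)\in E^2,\ \ell^{il}=0\}&\text{if }\ell^{ij}=1,\\[2pt]
W^{ij}=0\ \text{ and }\ r^{ij}=0&\text{if }\ell^{ij}=\frac12.
\end{array}$$
For $M\ge8NB$ define
$$\ug_{ik}=\begin{cases}M+w_{ik}&\text{on }E^1,\\ \frac32M+1&\text{otherwise},\end{cases}\qquad\quad \og_{jl}=\begin{cases}M&\text{on }E^2,\\ \frac32M&\text{otherwise}.\end{cases}$$
These costs satisfy (H1), and $V=M\ell+W$ is a profile with rates $r^{ij}$. If $\ell^{ij}=0$ (resp.\ $1$), then $V^{ij}=L^{ij}[V]$ (resp.\ $U^{ij}[V]$) exactly when $W^{ij}$ equals the maximum (resp.\ minimum) above.
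\end{lem}
\begin{proof}
A loop with no step of the maximizer has positive charge. The charge of any other loop is a multiple of $M/2$ minus a number in $(0,NB]$, and $NB<M/2$. This proves (H1).

The slack $V^{ij}-V^{kj}+\ug_{ik}$ equals $W^{ij}-W^{kj}+w_{ik}$ if $(i,k)\in E^1$, $\ell^{ij}=0$ and $\ell^{kj}=1$. In all other cases it is at least $M/2-2B>0$. Likewise $V^{il}+\og_{jl}-V^{ij}$ equals $W^{il}-W^{ij}$ if $(j,l)\in E^2$, $\ell^{ij}=1$ and $\ell^{il}=0$, and is at least $M/2-2B$ otherwise. The conditions defining a profile thus reduce to the assumed relations.
\end{proof}

\begin{defi}
A \emph{network} is a finite directed graph with real weights $w_{pq}$ on its arcs. Each vertex $p$, called a \emph{cell}, carries two rates $\rho_p,r_p$, an \emph{inner path} $u_p$ and an \emph{output} $y_p$, which satisfy
$$u_p\succeq_{\rho_p}\max_{q:\,p\to q}(y_q-w_{pq}),\qquad y_p\preceq_{r_p}u_p.$$
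\end{defi}

If $p\to q$, we say that $p$ \emph{reads} $q$. A \emph{source} reads nothing, and $u_p=y_p$ is affine. A \emph{relay} reads one cell $q$ with weight $0$, and $u_p=y_p=y_q$. A network is \emph{graded} if its cells have integer depths and every arc lowers the depth by one. Adding a constant $e_p$ to both paths of each cell gives a new network, with weights
\begin{equation}\label{gauge}
w_{pq}+e_q-e_p.
\end{equation}

A \emph{sawtooth} of period $\omega$ is an $\omega$-periodic path whose graph descends strictly along a segment from a peak $\pa\in\R^2$ to a valley $\pb\in\R^2$, and then ascends along a segment to $\pa+\po$, where $\po=(\omega,0)$. For $\theta\in(0,1)$ we define two operations on sawteeth of period $\omega$:
$$P_\theta(\pa,\pb)=\big((1-\theta)\pa+\theta\pb,\ \pb\big),\qquad Q_\theta(\pa,\pb)=\big(\pa,\ (1-\theta)\pb+\theta(\pa+\po)\big).$$

\begin{lem}\label{moves}
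Let $f$ be a sawtooth. Then $P_\theta f\preceq_rf$, where $r$ is the ascending slope of $P_\theta f$, and these two paths agree at all the valleys of $f$ and at none of its peaks. Similarly $Q_\theta f\succeq_\rho f$, where $\rho$ is the descending slope of $Q_\theta f$, and these two paths agree at all the peaks of $f$ and at none of its valleys.
\end{lem}
\begin{proof}
Let $\pa'$ be the new peak. From $\pa'$ to $\pb$, the path $P_\theta f$ follows $f$ and has a negative slope, hence a slope less than $r$. From $\pb$ to $\pa'+\po$ it is a chord of slope $r$ passing under the peak $\pa+\po$, and it lies strictly below $f$ between its endpoints. The second assertion is symmetric.
\end{proof}

Thus one cell, reading $f$ with weight $0$, can output $P_\theta f$ (take $u=f$) or $Q_\theta f$ (take $u=y=Q_\theta f$).

\begin{lem}\label{doubler}
There is a fixed graded arrangement of $37$ cells, with all weights equal to $0$, which for suitable rates turns any given sawtooth of period $\omega$ into a sawtooth of period $\omega/2$.
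\end{lem}
\begin{proof}
Put $X=P_{1/3}\,Q_{17/20}\,P_{1/3}$ and $Y=Q_{1/2}\,P_{11/15}\,Q_{1/2}$. Direct computation gives
\begin{align*}
X(\pa,\pb)&=\Big(\frac{19\pa+11\pb}{30}+\frac{17}{60}\po,\ \ \frac{17\pa+13\pb}{30}+\frac{51}{60}\po\Big),\\
Y(\pa,\pb)&=\Big(\frac{19\pa+11\pb}{30}+\frac{22}{60}\po,\ \ \frac{17\pa+13\pb}{30}+\frac{56}{60}\po\Big).
\end{align*}
So $Yf$ is $Xf$ delayed by $\omega/12$, for every sawtooth $f$. Both operations commute with translations. Hence $Y^6f$ is $X^6f$ delayed by $\omega/2$.

We produce $X^6f$ and $Y^6f$ by two chains of $18$ cells. A last cell reads both and has $u=y=\max\{X^6f,Y^6f\}$. Let $F$ be the minimum of the two affine functions which meet at a given peak of $X^6f$. Then $X^6f=\max_{k\in\Z}F(\cdot-k\omega)$. The output is therefore $\max_{k\in\Z}F(\cdot-k\omega/2)$, a sawtooth of period $\omega/2$.
\end{proof}

We call this arrangement a \emph{doubler}. Only its rates depend on the incoming sawtooth. Since rates may depend on both modes, many doublers can share the same modes of the maximizer.

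\begin{thm}\label{lower}
Let $\min(m_1,m_2)\ge2$ and $\max(m_1,m_2)\ge39$. There are data satisfying (H1)--(H2), with $T=1$ and with all intensities and switching costs in $[1,2]$, for which each player has a switching region with at least $2^{m_1m_2/300-2}$ connected components.
\end{thm}
\begin{proof}
The map $V^{ij}\mapsto\widetilde V^{ji}=3\tau-V^{ij}$ exchanges the players and keeps the rates in $[1,2]$. We may therefore assume $m_1\ge39$. Put
$$n=\Big\lfloor\frac{m_1-2}{37}\Big\rfloor\ge\frac{m_1}{75},\qquad J=\Big\lfloor\frac{m_2+1}3\Big\rfloor\ge\frac{m_2}4.$$

\noindent{\bf Step 1}: The network. A \emph{block} consists of an entrance cell, $n$ doublers in series, and an exit cell which is a relay. It has $37n+2\le m_1$ cells. Take $J$ blocks, on the time interval $[0,1]$. The entrance of the first is a source with output $\tau$, which is the restriction of the sawtooth ${\rm dist}(\tau,2\Z)$. The entrance of block $c+1$ is a relay reading the exit of block $c$.

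The last doubler receives a sawtooth of period $2^{2-nJ}$, which has at least $2^{nJ-2}$ peaks and at least $2^{nJ-2}$ valleys in $[0,1]$. By Lemma \ref{moves}, the set $\{y=u\}$ for the first cell of its $X$-chain has at least $2^{nJ-2}$ components. The same holds for the set where the inner path of the first cell of its $Y$-chain meets its obstacle.

The network is graded. We subtract from the paths of each cell its depth. By \eqref{gauge} all the weights become $1$, and the two sets above are unchanged.

\smallskip
\noindent{\bf Step 2}: The modes. We call the elements of $A^1$ rows and those of $A^2$ columns. There is one row for each position in a block, shared by all $J$ blocks. The set $E^1$ consists of the arcs of a block and of the arc from the entrance to the exit, all with weight $1$. There are $3J-1\le m_2$ columns, namely $(c,1),(c,2)$ for $1\le c\le J$ and $(c,0)$ for $1\le c<J$.

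Outputs are placed at level $1$ and inner paths at level $0$, each with its own rate and in the row of its cell. For block $c$, with depths counted from its entrance, the columns are as follows:
$$\begin{array}{l|c|c}
\text{cell}&\text{output}&\text{inner path}\\\hline
\text{entrance}&(c,1)&(c-1,0)\\
\text{doubler cell of odd depth}&(c,2)&(c,1)\\
\text{doubler cell of even depth}&(c,1)&(c,2)\\
\text{exit}&(c,0)&(c,e)
\end{array}$$
Here $(c,e)$ is the column containing the output of the last doubler of the block. The inner path of the first entrance and the output of the last exit are omitted. All other entries, including those of unused rows and columns, have level $\frac12$. The set $E^2$ consists of the arcs
$$(c,1)\to(c,2),\qquad(c,2)\to(c,1),\qquad(c+1,1)\to(c,0),\qquad(c,0)\to(c,e).$$

By the table, the inner path of a cell is in the same column as the outputs which this cell reads. These outputs are exactly the entries reached from it through $E^1$. From the output of a cell, the only entry of level $0$ reached through $E^2$ is the inner path of the same cell. The one exception is the source, whose output is affine and reaches no such entry. The hypotheses of Lemma \ref{embed} hold for $B$ large enough.

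\smallskip
\noindent{\bf Step 3}: Conclusion. Apply that lemma with $M\ge2\max|r^{ij}|$, and replace $V$ by $V/M+\frac32\tau$. The rates are now in $[1,2]$, and the costs belong to $\{1,\,1+\frac1M,\,\frac32,\,\frac32+\frac1M\}$. By Lemma \ref{visc}, the two sets of Step 1 give a switching region of the minimizer and one of the maximizer. Finally $nJ\ge m_1m_2/300$.
\end{proof}

\section{Complexity when the minimizer has two modes}
A map $\Phi:\R^d\to\R^d$ is called \emph{elementary} if each of its coordinates is of one of the forms
$$\tfrac12(z_a+z_b),\qquad\max\{z_a,z_b\},\qquad\min\{z_a,z_b\},$$
where $a=b$ is allowed. Such a map is positively homogeneous and preserves the cube $[-\frac1{10},\frac1{10}]^d$. We show that \eqref{sys} can iterate it exponentially many times. In the construction a cell carries a number forward in time by waiting, as the ``extender'' state of \cite{fis} does.

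\begin{propo}\label{simul}
Let $\Phi$ be elementary, let $\zeta\in[-\frac1{10},\frac1{10}]^d$ be rational, and let $K\ge2$ be an integer written in binary. One can compute in polynomial time integer data for \eqref{sys}, with $T=1$ and $m_2=2$ and satisfying (H1)--(H2), and a pair $(i,j)$, such that
$$v^{ij}(0,0)=\Theta\cdot\big(\Phi^K(\zeta)\big)_1\quad\text{for some }\Theta\ge10.$$
\end{propo}
\begin{proof}
Put $S=40K\ge80$ and $\kappa=\frac{S-1}{S+1}$, so that $\kappa^K\ge1-\frac{2K}{S+1}\ge\frac12$. We build a network on the union of the intervals $I_k=[k-\frac12,k+\frac12]$, $1\le k\le2K$. Points of $I_k$ are written $k+s$.

\smallskip
\noindent{\bf Step 1}: The clock. Let $C$ be the sawtooth of period $2$ given by $C(s)=3s+|Ss-3|$ for $|s|\le1$. Its slopes are $3\pm S$, and
\begin{equation}\label{peak}
C(1+s)=S+3s-S|s|\qquad\text{for }|s|\le\tfrac12.
\end{equation}
Let $n=\lceil\log_2K\rceil$. Start from the sawtooth $R\,{\rm dist}(\tau,2^{n+3}\Z)$, which is the output of a source on $[0,2^{n+2}]$. Apply $n+2$ doublers, and then the two chains of one more doubler. This gives sawteeth $f$ and $f(\cdot-1)$ of period $2$. Each doubler divides the amplitude by the fixed number $2\cdot15^6$. So an integer $R$ with $O(n)$ digits makes the slopes of $f$ exceed $S+3$ in absolute value.

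The operation $P_\theta$ keeps the descending slope and can lower the ascending slope to any positive value. The operation $Q_\theta$ acts symmetrically. Two more cells on each branch therefore bring the slopes to $3\pm S$. After a translation of time by less than $2$ and the addition of a constant to all paths, the two outputs are $C(\tau)$ and $C(\tau-1)$ on $[0,4K-2]\supset[\frac12,2K+\frac12]$. We append a relay to each of them.

This network is graded and has $O(n)$ cells. Its peaks, valleys and rates are rational and computable in polynomial time, since each doubler acts on $(\pa,\pb,\po)$ by fixed rational linear maps.

\smallskip
\noindent{\bf Step 2}: The registers. For each coordinate of $\Phi$, with arguments $z_a,z_b$, we add a \emph{main register} $p$ and two \emph{auxiliary registers} $p^-,p^+$. Put $\alpha=1$ if the coordinate is a minimum, and $\alpha=\frac{2S}{S+1}$ otherwise. Define rates and offsets by
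$$r_{p^\pm}=3\pm\alpha,\quad\mu_{p^\pm}=-\alpha\Big(\frac14\pm\frac3S\Big),\qquad r_p=3,\quad\mu_p=\begin{cases}\frac{S}{8(S+1)}&\text{for a minimum},\\0&\text{otherwise}.\end{cases}$$
Every register $q$ has $1<r_q<5$ and $|\mu_q|<1$, so $c_q:=r_q+\mu_q\in(0,6)$. Every arc pointing to $q$ has weight $c_q$. The arcs are the following.
\begin{itemize}
\item For an average or a minimum, $p^-$ reads the main register of coordinate $a$, and $p^+$ that of coordinate $b$. For a maximum, each of them reads both. In all cases they also read $C(\tau-1)$ with weight $S/4$.
\item The main register $p$ reads $p^-$ and $p^+$, and reads $C(\tau)$ with weight $S/4$. For a minimum it also reads $C(\tau-1)$ with weight $7S/8$.
\end{itemize}
The inner path $u_q$ of a register is taken equal to its obstacle, and $\rho_q=-S$. This is legitimate because all the paths which registers read will have slopes at least $3-S$.

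We say that $q$ \emph{holds} the number $z$ on $I_k$ if $|z|\le\frac1{10}$ and
\begin{equation}\label{hold}
y_q(k+s)=c_q+z+r_qs\qquad\text{for }|s|\le\tfrac12.
\end{equation}
We define the outputs by induction on $k$. For odd $k$ the main registers hold numbers, and the outputs of the auxiliary ones are given by \eqref{sko} with $f=u_q$ and $r=r_q$. For even $k$ the roles are exchanged. On $I_1$ the main registers hold $\zeta$, and the auxiliary ones start from $c_q+r_q/2$, as if they had just held $0$.

On an interval where $q$ holds a number, \eqref{peak} gives $u_q\ge S/4-3/2>9>y_q$. Thus $y_q\preceq_{r_q}u_q$ there. The same bounds at the endpoints show that \eqref{sko} can be started on the other intervals. On such an interval $I_k$, put
$$m_q=\min_{|s|\le1/2}\,[u_q(k+s)-r_qs].$$
If $q$ held $z_0$ just before, then \eqref{sko} gives
$$y_q(k+\tfrac12)=\tfrac12r_q+\min\{\mu_q+2r_q+z_0;\ m_q\}.$$
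Suppose that $m_q=\mu_q+z$ with $|z|\le\frac1{10}$. The minimum is then $m_q$, so $y_q(k+\frac12)=c_q+z-r_q/2$. This is the initial value required for $q$ to hold $z$ on $I_{k+1}$. It remains to compute $m_q$.

\smallskip
\noindent{\bf Step 3}: One iteration. Let $\chi(s)=|Ss-3|-S/4$. Consider $p^\pm$ on $I_k$ with $k$ odd, and let $\xi$ be the largest number held by the main registers which it reads. Then
$$u_{p^\pm}(k+s)-r_{p^\pm}s=\max\{\xi,\chi(s)\}\mp\alpha s.$$
The set $\{\chi\le\xi\}$ is the interval with endpoints $s_\pm=\frac3S\pm(\frac14+\frac\xi S)$, which lie in $(-\frac12,\frac12)$. Since $S>\alpha$, the minimum is attained at $s_\pm$, and it equals $\mu_{p^\pm}+(1-\frac\alpha S)\xi$. Hence $p^\pm$ next holds $(1-\frac\alpha S)\xi$.

Now consider $p$ on $I_k$ with $k$ even, and let $p^-,p^+$ hold $\xi_-,\xi_+$. Note that $\chi(s)\le-7$ for $|s|\le\frac18$. For an average or a maximum,
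$$u_p(k+s)-3s=\max\{\xi_--\alpha s,\ \xi_++\alpha s,\ \chi(s)\}.$$
The two lines cross at a point with $|s|\le\frac1{10}$, so $m_p=\frac12(\xi_-+\xi_+)$. For a minimum, \eqref{peak} gives
$$u_p(k+s)-3s=\max\big\{\xi_--s,\ \xi_++s,\ \chi(s),\ S(\tfrac18-|s|)\big\}.$$
For $s\le0$, averaging the first and last terms with weights $\frac S{S+1}$ and $\frac1{S+1}$ gives the lower bound $\frac S{S+1}(\xi_-+\frac18)$. These two terms are equal at
$$s_0=-\frac{S/8-\xi_-}{S+1}\in\big[-\tfrac18,-\tfrac1{10}\big].$$
There $\xi_++s_0\le0\le\xi_--s_0$ and $\chi(s_0)<0$, so the bound is attained. The same argument applies for $s\ge0$, with $\xi_+$. Therefore
$$m_p=\mu_p+\frac S{S+1}\min\{\xi_-,\xi_+\}.$$

We have $1-\alpha/S=\kappa$ for averages and maxima, and $(1-\frac1S)\frac S{S+1}=\kappa$ for minima. So in two intervals the vector $z$ held by the main registers is replaced by $\kappa\Phi(z)$. All numbers stay in $[-\frac1{10},\frac1{10}]$, which completes the induction. By homogeneity, the main register $p$ of the first coordinate satisfies
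\begin{equation}\label{final}
y_p(2K+\tfrac12)=c_p-\tfrac32+\kappa^K\big(\Phi^K(\zeta)\big)_1.
\end{equation}

\noindent{\bf Step 4}: The modes. Give the main registers colour $1$ and the auxiliary ones colour $2$. Colour the clock cells $1$ or $2$ by the parity of their depth. Thanks to the two relays, each clock signal is available in both colours, so we may arrange that every arc joins cells of different colours. Add to the paths of each clock cell the maximal depth of the clock minus its own depth. By \eqref{gauge}, all weights are now positive.

Let $A^1$ be the set of cells and $E^1$ the set of arcs. Let $A^2=\{1,2\}$ and $E^2=\{(1,2),(2,1)\}$. In each row, put the output at level $1$ in the column given by the colour, and the inner path at level $0$ in the other column. The hypotheses of Lemma \ref{embed} hold. The clock paths are explicit and the register paths are bounded by $S$, so $B$ and $M$ can be taken with polynomially many digits. The rates, the costs and the initial value of the resulting profile are computable in polynomial time.

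We finish with Remark \ref{inv}(i). Map the time interval onto $[0,1]$ and subtract $M+c_p-\frac32$ from all components. Multiply by $20D$, where $D$ is a common denominator of the data. Then add $R'(\tau-1)$, with an integer $R'$ which makes all rates $\ge1$. Lemma \ref{visc} and \eqref{final} give the result for $(i,j)=(p,1)$, with $\Theta=20D\kappa^K\ge10$.
\end{proof}

\begin{thm}\label{hard}
Consider \eqref{sys} with $T=1$ and integer data, written in binary and satisfying (H1)--(H2), together with a pair $(i,j)$.

\noindent(i) Deciding whether $v^{ij}(0,0)>0$ is EXPTIME-complete.

\noindent(ii) Under the promise $|v^{ij}(0,0)|\ge1$, the same problem is PSPACE-complete.

\noindent Both statements remain true when $m_2=2$.
\end{thm}
\begin{proof}
Hardness with $m_2=2$ follows from Proposition \ref{simul} and Proposition \ref{turing} of the Appendix. We prove the upper bounds for arbitrary $m_1,m_2$. Let $\Lambda=\max\lambda^{ij}$.

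(i) Follow the at most $72^N$ segments of Theorem \ref{upper} in exact arithmetic. The length of a finite segment is the slack of a constraint divided by a difference of two rates. Each segment thus multiplies the common denominator of the current vector and the elapsed time by an integer at most $\Lambda$. All numbers have at most exponentially many digits, and the running time is exponential.

(ii) Let $F(z,\tau)$ be the value at time $\tau$ of the profile starting from $z$. It is $\Lambda$-Lipschitz in $\tau$. It is $1$-Lipschitz in $z$ for the maximum norm, by the comparison in Theorem \ref{HZ} and invariance under the addition of constants. Put $D=2(1+\Lambda)72^N$ and start from $(z,\tau)=(h,1)$. If $s(z)\ge\tau$, return $z+\tau d(z)$. Otherwise replace $(z,\tau)$ by $(z+s(z)d(z),\tau-s(z))$, round every entry down to a multiple of $1/D$, and repeat.

Rounding is monotone and commutes with the addition of integers. It therefore preserves admissibility and all the arcs of the graph $G$. By Lemma \ref{pot} there are at most $72^N$ rounds, and each changes $F(z,\tau)$ by at most $(1+\Lambda)/D$. We obtain $F(h,1)$ within $\frac12$, in polynomial space.
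\end{proof}

By the time hierarchy theorem, the problem in (i) has no polynomial-time algorithm, even for $m_2=2$.

\section{Appendix: Iteration of elementary maps}
Part (i) below is a variant of the hardness of powering straight-line programs, due to Balaji et al.\ \cite{bal}. We include a proof of the form we need. It uses a base-four coding of stacks as in Siegelmann and Sontag \cite{ss}, and the standard double-rail removal of negations.

\begin{propo}\label{turing}
(i) For every language in EXPTIME, one can compute from an input word, in polynomial time, a triple $(\Phi,\zeta,K)$ as in Proposition \ref{simul} such that $(\Phi^K(\zeta))_1$ is positive if the word is in the language and negative otherwise.

\noindent(ii) For a language in PSPACE, one can also require $|(\Phi^K(\zeta))_1|=\frac1{10}$.
\end{propo}
\begin{proof}
(i) Take a deterministic one-tape machine with alphabet $\{0,1\}$ which reaches an absorbing final state within $2^\nu$ steps, where $\nu$ is polynomial in the length of the input. Code each half-tape $(a_1,a_2,\dots)$ by $\xi=\sum_k2a_k4^{-k}\in[0,\frac23]$. Then
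$$a_1=\min\{1,\max\{0,4\xi-1\}\}.$$
Removing $a_1$ gives $4\xi-2a_1$, and prefixing a symbol $a$ gives $(\xi+2a)/4$. Code the state by indicator bits. Boolean operations are expressed by $\min$, $\max$ and $a\mapsto1-a$. A choice between numbers $\xi_c\in[0,1]$, according to bits $a_c$ of which exactly one is $1$, is $\max_c\min\{a_c,\xi_c\}$. Add a first variable equal to $1$ in the accepting state and to $-1$ otherwise, and carry the constants $0$ and $1$ as two further variables.

One step of the machine is now a positively homogeneous map $\Xi$, computed by a circuit whose gates are averages, maxima, minima, doublings and negations. Insert copy gates $\max\{z,z\}$ so that the circuit is layered. Next replace each layer by two layers which compute half of its output: a doubling becomes two copies, and any other gate is followed by an average with $0$. The new circuit has no doublings and computes $c\,\Xi$ for some $c>0$. Finally give each wire a twin carrying its opposite. The twin of an average is an average of twins, the twin of a maximum is a minimum of twins and conversely, and a negation becomes a copy of a twin.

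Let the circuit have $D\geq2$ layers, and identify its output wires with its input wires. Updating all wires at once defines an elementary map $\Phi$. In $D$ iterations the vector $z$ on the input wires becomes $c\,\Xi(z)$, with the correct twins, whatever the other wires contained. Let $\zeta$ consist of one tenth of the initial configuration and its twins, with zeros elsewhere, and put $K=2^\nu D$. By homogeneity $(\Phi^K(\zeta))_1=\pm c^{2^\nu}/10$, with the sign of the answer.

(ii) A configuration of a machine using polynomial space is a string of polynomially many signs $\pm1$, and we let the first one record acceptance. One step is computed by a circuit of polynomial size made of maxima, minima and negations. The construction above applies without halving, so $c=1$.
\end{proof}

\end{document}
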